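\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tF}{\tilde{\mathcal{F}}}
\newcommand{\tW}{\tilde{W}}
\newcommand{\tw}{\tilde{\omega}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\Gap}{\mathcal{E}^{\eps}}
\newcommand{\Je}{\mathcal{J}^{\eps}}

\title[Mean field games with small common noise]{Asymptotic Analysis to All Orders of Convex Mean Field Games with Small Common Noise}
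\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study mean field games with controlled drift and an additive common noise of small intensity $\eps$. The costs have Lipschitz gradients and are convex in the player's state and control, uniformly in the control. For weakly monotone games with quadratic running cost, Ahuja, Ren and Yang expanded the equilibrium to first order and obtained an $O(\eps^2)$-Nash equilibrium. We show that their strategy is an $O(\eps^4)$-Nash equilibrium, and we continue to all orders. Take an equilibrium of the game without common noise that is linearly stable on every interval $[s,T]$. If the cost gradients are of class $C^{n,1}$, the expansion of order $n$ around it is an $O(\eps^{2n+2})$-Nash equilibrium. With only $C^{1,1}$ gradients, $n$ solutions of the linearized game give the same order, and about $\eps^{-2}$ of them give an $e^{-c/\eps^2}$-Nash equilibrium. Under weak monotonicity, stability is automatic and the approximations of order $n$ are within $O(\eps^{n+1})$ of the exact equilibrium. Examples show that the order $2n+2$ is optimal among polynomials of degree $n$ in the common noise. Without monotonicity, the exponential rate is optimal, up to the value of $c$, among all strategies near the given equilibrium.
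\end{abstract}

\maketitle

\section{Introduction}

Mean field games (MFG), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe Nash equilibria of a continuum of identical players who interact through the distribution of their states. We consider the game
\begin{equation}\label{mfg}
\begin{cases}
\alpha^\eps\in\arg\min_{\alpha}\E\Big[\int_0^T L(t,X^\alpha_t,\alpha_t,m_t)\,dt+g(X^\alpha_T,m_T)\Big],\\
dX^\alpha_t=\alpha_t\,dt+\sigma\,dW_t+\eps\,d\tW_t,\quad X^\alpha_0=\xi,\\
m_t=\Law(X^{\alpha^\eps}_t\,|\,\tF_t),
\end{cases}
\end{equation}
where $W$ is the player's own noise and $\tW$, with filtration $(\tF_t)$, is shared by all players. As in \cite{ARY}, we call it the $\eps$-MFG.

The well-posedness of such games is well developed. Carmona, Delarue and Lacker \cite{CDL} constructed weak solutions, and Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL} solved the master equation under the Lasry--Lions condition. Ahuja \cite{A} and Ahuja, Ren and Yang \cite{ARY2} proved existence and uniqueness under a weak monotonicity condition. This condition is now called displacement monotonicity, and the theory has been extended to nonseparable Hamiltonians and degenerate noise \cite{GMMZ,BMM}. Computing the solution remains hard, because for $\eps>0$ the flow $(m_t)$ is a random process in a space of measures. One would therefore like to build it from the $0$-MFG, whose flow is deterministic.

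The closest result to ours is due to Ahuja, Ren and Yang \cite{ARY}. They take $L=|a|^2/2$ and a convex, weakly monotone $g$ such that $\partial_xg$ has bounded Lipschitz derivatives. They prove that $\alpha^\eps=\alpha^0-\eps V+O(\eps^2)$ in $L^2$, where $V$ solves a linear forward-backward stochastic differential equation (FBSDE) and is Gaussian in the common noise. They also prove that $\alpha^0-\eps V$ is an $O(\eps^2)$-Nash equilibrium \cite[Theorems 4, 5 and 8]{ARY}.

Since then, Lasry, Lions and Seeger \cite{LLS} have justified a small noise expansion for monotone master equations with finitely many states. Expansions of first and higher order in aggregate shocks are used as numerical methods in macroeconomics \cite{BKM,Bi,BBEG}. Dumitrescu, Gutierrez Pineda and Tankov \cite{DGT} build approximate equilibria from a game without common noise when the common noise is fast rather than small. Without monotonicity, Delarue and Foguen Tchuendom \cite{DF} showed that a vanishing common noise may select only some of the $0$-MFG solutions. For a single controller, small noise expansions go back to Fleming \cite{Fl}, and a loss of order $\eps^4$ is known for the feedback obtained by re-solving the deterministic problem \cite{MCGW}. We know of no error bound for an expansion of \eqref{mfg} beyond the first order.

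We work in any dimension, with $\sigma\ge0$ and general costs that have Lipschitz gradients and are convex in $(x,a)$, uniformly in $a$. We start from a $0$-MFG solution $\alpha^0$ that is \emph{stable}: the linearized $0$-MFG has only the zero solution on each interval $[s,T]$. Weak monotonicity implies stability. The \emph{Nash gap} of a strategy is the most a player can gain by deviating when everybody else uses it. Our results are as follows.
\begin{enumerate}
\item If the cost gradients are $C^{n,1}$, the expansion of order $n$ is a polynomial of degree at most $n$ in the common noise, and its Nash gap is at most $(C(n+1)\eps^2)^{n+1}$ (Theorem \ref{nash}). In particular, the strategy of \cite{ARY} is an $O(\eps^4)$-Nash equilibrium under the assumptions made there.
\item If the cost gradients are only $C^{1,1}$, as in \cite{ARY}, the same bound holds for every $n$ for a strategy obtained by solving the linearized game $n$ times. Taking $n$ of order $\eps^{-2}$ gives the gap $e^{-c/\eps^2}$. For analytic costs the polynomial expansion also reaches this gap (Theorem \ref{nash}).
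\item Under weak monotonicity, the strategies of order $n$ in (1) and (2) are within $O(\eps^{n+1})$ of $\alpha^\eps$. The estimate is uniform over time and over the players, and holds in every $L^p$, $p<\infty$, of the common noise (Theorem \ref{expansion}).
\item In examples, the order $2n+2$ and the growth in $n$ are optimal among polynomial strategies of degree $n$, and the series diverges. In a non-monotone example, every strategy near a stable $\alpha^0$ has gap at least $e^{-C/\eps^2}$. Stability on $[0,T]$ alone does not suffice for our estimates (Theorem \ref{sharp}).
\end{enumerate}

The proofs rest on two facts. First, the Nash gap is comparable to the \emph{square} of the error in the stochastic maximum principle. Second, the solution of the linearized game is bounded, uniformly over the players, by a maximal function of the common noise alone. This gives $L^p$ estimates whose constants do not depend on $p$, which is what lets us follow the dependence on $n$.

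Several ingredients are borrowed. The duality estimates are those of monotone FBSDEs \cite{PW,ARY2}, and the equilibrium is treated as a zero of a monotone operator on a Hilbert space of controls, as for instance in \cite{Me}. Our notion of stability adapts that of Briani and Cardaliaguet \cite{BC}. Writing the linear response as a superposition of deterministic impulse responses is the idea of \cite{BKM}. Majorant series and Newton's method with a frozen derivative are classical.

Section \ref{model} describes the game and the Nash gap. Section \ref{asymptotic} contains the main results, and Section \ref{optimality} the examples. The longer proofs are in the appendices.

\section{Mean field game with common noise}\label{model}

\subsection{Notation and set up}
Fix $d\ge1$, $T>0$ and $\sigma\ge0$. Let $(\Omega,\mathbb P)=(\Omega^0\times\tilde\Omega,\mathbb P^0\otimes\tilde{\mathbb P})$. The first factor carries $\xi\in L^2(\Omega^0;\R^d)$ and an independent $d$-dimensional Brownian motion $W$. The second is the canonical space of the $d$-dimensional Brownian motion $\tW$. The augmented filtrations of $(\xi,W)$, of $\tW$ and of all three are $(\F^0_t)$, $(\tF_t)$ and $(\F_t)$. We write $\E^0$ and $\tE$ for integration over the two factors, $\E_t=\E[\,\cdot\,|\F_t]$ and $\tE_t=\tE[\,\cdot\,|\tF_t]$. For a random variable $\eta$, we denote by $|\eta|_2$ and $|\eta|_\infty$ its norms in $L^2(\Omega^0)$ and $L^\infty(\Omega^0)$ with $\tw$ frozen. These are functions of $\tw$.

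To treat the running and terminal costs together, we put
\[
\nu=dt+\delta_T\ \text{ on }[0,T],\qquad L(T,x,a,m)=g(x,m),
\]
and give every control the value $0$ at time $T$. We write $\theta=(x,a)$ and $\nabla L=(\partial_xL,\partial_aL)$. Terms depending only on $(t,m)$ do not affect the gain from a deviation, so we normalize $L(t,0,m)=0$.

Let $\HH$ be the Hilbert space of progressively measurable $\R^d$-valued controls with norm $\|u\|^2=\E\int_0^T|u_t|^2dt$. Let $\HH^0$ be the subspace of controls that do not depend on $\tw$. The subspaces of $\HH$ and $\HH^0$ of controls vanishing on $[0,s)$ are $\HH_s$ and $\HH^0_s$. For any process $u$ we also use the stronger norms
\[
u^*(\tw)=\|u(\cdot,\cdot,\tw)\|_{L^\infty(\nu\otimes\mathbb P^0)},\qquad \|u\|_p=\|u^*\|_{L^p(\tilde\Omega)},\qquad 4\le p\le\infty .
\]
Thus $u^*$ is a supremum over time and over the players, and $\|u\|\le\sqrt T\|u\|_4$.

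For $\alpha\in\HH$, let $X^{\eps,\alpha}$ be the state process in \eqref{mfg}. Its conditional law $m^{\eps,\alpha}_t=\Law(X^{\eps,\alpha}_t|\tF_t)$ is its law under $\mathbb P^0$ with $\tw$ frozen. The cost of $\alpha$ against a flow $m$ is
\[
\Je(\alpha|m)=\E\int_{[0,T]}L(t,X^{\eps,\alpha}_t,\alpha_t,m_t)\,\nu(dt).
\]

\begin{definition}
The \emph{Nash gap} of $\beta\in\HH$ is
\[
\Gap(\beta)=\Je(\beta|m^{\eps,\beta})-\inf_{\alpha\in\HH}\Je(\alpha|m^{\eps,\beta}).
\]
We call $\beta$ a \emph{$\delta$-Nash equilibrium} if $\Gap(\beta)\le\delta$, and an \emph{$\eps$-MFG solution} if $\Gap(\beta)=0$.
\end{definition}

This agrees with \cite[Definition 2]{ARY}.

\subsection{Assumptions}
Let $K,\lambda,R>0$, and put $\lambda_t=\lambda\Ind_{t<T}$. The conditions below are required for all $t\in[0,T]$. The first two are in force throughout the paper.

\smallskip\noindent\textbf{(A1)} (Lipschitz gradient) $L$ is Borel and differentiable in $\theta$, $|\nabla L(t,0,\delta_0)|\le K$, and for all $\theta,\theta'\in\R^{2d}$ and $m,m'\in\mathcal P_2(\R^d)$,
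\[
|\nabla L(t,\theta,m)-\nabla L(t,\theta',m')|\le K\big(|\theta-\theta'|+\mathcal W_2(m,m')\big),
\]
where $\mathcal W_2$ is the quadratic Wasserstein distance.

\smallskip\noindent\textbf{(A2)} (Convexity) $(\nabla L(t,\theta,m)-\nabla L(t,\theta',m))\cdot(\theta-\theta')\ge\lambda_t|a-a'|^2$.

\smallskip\noindent\textbf{(R$_n$)} (Regularity of order $n\ge1$) For every $X\in L^2(\Omega^0;\R^d)$, the map
\[
(\theta,\eta)\mapsto\nabla L(t,\theta,\Law(X+\eta))
\]
is $n$ times Fr\'echet differentiable on $\R^{2d}\times L^\infty(\Omega^0;\R^d)$, normed by $\max(|\theta|,|\eta|_\infty)$. Its $j$th derivative is bounded by $j!R^j$ for $1\le j\le n$, and its $n$th derivative is Lipschitz with constant $(n+1)!R^{n+1}$. We call the costs \emph{analytic} if one $R$ serves for all $n$.

\smallskip\noindent\textbf{(M)} (Weak monotonicity) For all $\theta=(X,a)$ and $\theta'=(X',a')$ in $L^2(\Omega^0;\R^{2d})$,
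\[
\E^0\big[(\nabla L(t,\theta,\Law(X))-\nabla L(t,\theta',\Law(X')))\cdot(\theta-\theta')\big]\ge\lambda_t|a-a'|_2^2 .
\]

\begin{remark}
When $L=|a|^2/2$ for $t<T$, the five assumptions of \cite[Theorems 4 and 5]{ARY} imply (A1), (A2), (R$_1$) and (M). Condition (R$_n$) only involves bounded displacements of the measure. For example, it holds for $g(x,m)=\int\Phi(x-y)\,m(dy)$ when the derivatives of $\Phi$ of orders $2$ to $n+2$ are bounded.
\end{remark}

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $d,T,K,\lambda,R$ and on an upper bound for the stability constant $\Lambda$ of Theorem \ref{linear}. For a given $R$ they do not depend on $n$, $p$ or $\eps$.

\subsection{Optimality condition and Nash gap}
For $u\in\HH$ and a square integrable progressive process $f=(f^x,f^a)$ with values in $\R^{2d}$, define
\[
U_t=\int_0^tu_r\,dr,\qquad(\Theta u)_t=(U_t,u_t),\qquad(\cS f)_t=f^a_t+\E_t\int_{[t,T]}f^x_r\,\nu(dr)\quad(t<T).
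\]
Fubini's theorem gives, for $0\le s<T$,
\begin{equation}\label{duality}
\E_s\int_s^T(\cS f)_t\cdot u_t\,dt=\E_s\int_{[s,T]}f_t\cdot(U_t-U_s,u_t)\,\nu(dt).
\end{equation}
Since $|(\cS f)_t|\le f^*+(1+T)\tE_tf^*$, Doob's inequality gives
\begin{equation}\label{Sbound}
\|\cS f\|_p\le C\|f\|_p,\qquad\|\Theta u\|_p\le C\|u\|_p,\qquad4\le p\le\infty .
\end{equation}
For a continuous $(\tF_t)$-adapted process $\zeta$ with $\|\zeta\|_4<\infty$, define the \emph{residual}
\[
\A(\alpha,\zeta)=\cS\big[\nabla L(t,X_t,\alpha_t,\Law(X_t|\tF_t))\big],\qquad X_t=\xi+\int_0^t\alpha_r\,dr+\sigma W_t+\zeta_t .
\]
The equation $\A(\alpha,\eps\tW)=0$ is the FBSDE of the stochastic maximum principle, with the backward component written as a conditional expectation.

\begin{prop}\label{gap}
For all $\eps\ge0$ and $\beta\in\HH$,
\begin{equation}\label{gapres}
c\|\A(\beta,\eps\tW)\|^2\le\Gap(\beta)\le C\|\A(\beta,\eps\tW)\|^2 .
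\end{equation}
If \textup{(M)} holds, there is a unique $\eps$-MFG solution $\alpha^\eps$, we have $\alpha^0\in\HH^0$, and
\begin{equation}\label{gapdist}
c\|\beta-\alpha^\eps\|^2\le\Gap(\beta)\le C\|\beta-\alpha^\eps\|^2 .
\end{equation}
\end{prop}

Existence and uniqueness under weak monotonicity are known \cite{A,ARY2,Me}; we include the short argument.

\begin{proof}
Fix $m=m^{\eps,\beta}$. By (A1) and \eqref{duality}, the function $\alpha\mapsto\Je(\alpha|m)$ is differentiable on $\HH$, with gradient $\cS[\nabla L(t,X^{\eps,\alpha}_t,\alpha_t,m_t)]$. This gradient is Lipschitz, it is $\lambda$-strongly monotone by (A2), and at $\beta$ it equals $h=\A(\beta,\eps\tW)$. Hence
\[
\langle h,u\rangle+\tfrac\lambda2\|u\|^2\le\Je(\beta+u|m)-\Je(\beta|m)\le\langle h,u\rangle+C\|u\|^2 .
\]
Minimizing over $u$ gives \eqref{gapres}.

Now apply (M) with $\tw$ frozen. By \eqref{duality}, the Lipschitz map $\A(\cdot,\eps\tW)$ is $\lambda$-strongly monotone on $\HH$. So $\alpha\mapsto\alpha-z\A(\alpha,\eps\tW)$ is a contraction for small $z>0$, and its fixed point is the unique solution. For $\eps=0$ the contraction preserves $\HH^0$. Finally, $\lambda\|\beta-\alpha^\eps\|\le\|h\|\le C\|\beta-\alpha^\eps\|$, which gives \eqref{gapdist}.
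\end{proof}

\section{Asymptotic analysis}\label{asymptotic}

In this section (R$_1$) holds, and $\alpha^0\in\HH^0$ is a $0$-MFG solution with state $X^0$ and flow $m^0$.

\subsection{Linear variational equation}
For $\vt=(\eta,a)\in L^2(\Omega^0;\R^{2d})$, put
\[
F_t(\vt)=\nabla L\big(t,X^0_t+\eta,\alpha^0_t+a,\Law(X^0_t+\eta)\big)-\nabla L(t,X^0_t,\alpha^0_t,m^0_t).
\]
We apply $F$ to processes on $\Omega$ with $(t,\tw)$ frozen. Since $\A(\alpha^0,0)=0$,
\begin{equation}\label{AF}
\A(\alpha^0+u,\zeta)=\cS F\big(\Theta u+(\zeta,0)\big).
\end{equation}
Under (R$_n$), for $j\le n$ and bounded $\vt_1,\dots,\vt_j$, define the $j$-linear maps
\[
F^j_t[\vt_1,\dots,\vt_j]=\frac1{j!}\,\partial_{z_1}\cdots\partial_{z_j}F_t(z_1\vt_1+\dots+z_j\vt_j)\Big|_{z=0}.
\]
The derivatives are taken at each $\omega^0$. As limits of difference quotients, these maps preserve progressive measurability. By (R$_n$) and Taylor's formula,
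\begin{equation}\label{taylor}
\big|F^j_t[\vt_1,\dots,\vt_j]\big|_\infty\le R^j\prod_{l=1}^j|\vt_l|_\infty,\qquad
\Big|F_t(\vt)-\sum_{j=1}^nF^j_t[\vt,\dots,\vt]\Big|_\infty\le(R|\vt|_\infty)^{n+1}.
\end{equation}
The linear term splits into an individual part and a mean field part. With $H_t=\nabla^2L(t,X^0_t,\alpha^0_t,m^0_t)$, assumptions (A1) and (A2) give
\begin{equation}\label{split}
F^1_t\vt=H_t\vt+B_t\eta,\qquad|H_t|\le K,\qquad H_t\vt\cdot\vt\ge\lambda_t|a|^2,\qquad|B_t\eta|_\infty\le K|\eta|_2 .
\end{equation}
So $F^1_t$ extends by continuity to $L^2(\Omega^0;\R^{2d})$, and
\[
\M=\cS F^1\Theta
\]
is a bounded operator on $\HH$. The operator $\M_su=\Ind_{[s,T]}\M u$ on $\HH^0_s$ describes the linearized game on $[s,T]$ without common noise.

\begin{definition}
The solution $\alpha^0$ is \emph{stable} if $\M_s$ is injective on $\HH^0_s$ for every $s\in[0,T)$.
\end{definition}

If (M) holds, differentiating it and using \eqref{duality} gives $\langle\M u,u\rangle\ge\lambda\|u\|^2$. Thus (M) implies stability.

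Every $u\in\HH$ has a Wiener chaos expansion in the common noise,
\[
u_t=\sum_{k\ge0}\int_{0<s_1<\dots<s_k<t}u_t(\bs)\,d\tW_{s_1}\cdots d\tW_{s_k},\qquad\|u\|^2=\sum_{k\ge0}\int\|u(\bs)\|^2d\bs .
\]
Here $\bs=(s_1,\dots,s_k)$, we put $s_k=0$ when $k=0$, and we suppress the sums over the components of $\tW$. The \emph{kernel} $u(\bs)$ of order $k$, extended by zero to $t<s_k$, belongs to $\HH^0_{s_k}$. Let $\Pol_n$ be the set of controls whose kernels of order greater than $n$ vanish. These are the polynomials of degree at most $n$ in the common noise.

\begin{thm}\label{linear}
Assume \textup{(R$_1$)}, let $\alpha^0$ be stable, and let $4\le p\le\infty$.
\begin{enumerate}
\item[(i)] Each $\M_s$ is invertible and $\Lambda=\sup_{s<T}\|\M_s^{-1}\|$ is finite. Under \textup{(M)}, $\Lambda\le1/\lambda$.
\item[(ii)] $\M$ is invertible on $\HH$, and the kernels of $\M^{-1}h$ are $\M_{s_k}^{-1}h(\bs)$.
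\item[(iii)] $\|\M^{-1}h\|_p\le C\|h\|_p$.
\item[(iv)] Under \textup{(M)}, $\|\alpha'-\alpha\|_p\le C\|\A(\alpha',\zeta)-\A(\alpha,\zeta)\|_p$ for all $\alpha,\alpha'\in\HH$.
\end{enumerate}
\end{thm}

\begin{proof} See Appendix \ref{prooflinear}. \end{proof}

By (ii), inverting $\M$ amounts to solving a family of linear games without common noise.

\subsection{Expansion to all orders}
We define two approximations. The first requires (R$_n$) and comes from matching powers of $\eps$ in \eqref{AF}. Put
\begin{equation}\label{first}
\M\alpha^{(1)}=-\cS F^1(\tW,0),\qquad\vt^{(1)}=\Theta\alpha^{(1)}+(\tW,0),
\end{equation}
and, for $2\le k\le n$,
\begin{equation}\label{recursion}
\M\alpha^{(k)}=-\cS\sum_{j=2}^k\ \sum_{\substack{k_1+\dots+k_j=k\\k_l\ge1}}F^j[\vt^{(k_1)},\dots,\vt^{(k_j)}],\qquad\vt^{(k)}=\Theta\alpha^{(k)} .
\end{equation}
By Theorem \ref{linear}(iii) and induction, $\|\vt^{(k)}\|_p<\infty$ for all finite $p$, so the right-hand sides are well defined. The expansion of order $n$ is
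\[
\beta^{n,\eps}=\alpha^0+\sum_{k=1}^n\eps^k\alpha^{(k)} .
\]
For the model of \cite{ARY}, equation \eqref{first} is their linear variational FBSDE, with $\vt^{(1)}=(U,-V)$ in their notation. So $\beta^{1,\eps}$ is their strategy.

The second approximation requires only (R$_1$). Let $Q=F-F^1$, and stop the noise when it reaches a level $\rho>0$:
\[
\zeta^\eps_t=\eps\tW_{t\wedge\tau},\qquad\tau=\inf\{t:|\eps\tW_t|\ge\rho\}.
\]
The level $\rho$ is fixed in Appendix \ref{proofresidual} and depends on the same data as $C$. Starting from $\psi^0=0$, define for $k\ge1$
\begin{equation}\label{newton}
\M v^k=-\cS\big[F^1(\zeta^\eps,0)+Q(\psi^{k-1})\big],\qquad\psi^k=\Theta v^k+(\zeta^\eps,0),
\end{equation}
and put $\gamma^{n,\eps}=\alpha^0+v^n$. This is Newton's method with the derivative frozen at the $0$-MFG solution. The stopped noise is used only to define the strategy. All the estimates below concern the game with the full noise $\eps\tW$.

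\begin{prop}\label{residual}
Let $\alpha^0$ be stable, and let $n\ge1$, $\eps>0$ and $4\le p<\infty$.
\begin{enumerate}
\item[(i)] Under \textup{(R$_n$)}, we have $\alpha^{(k)}\in\Pol_k$ and $\|\alpha^{(k)}\|^2\le(Ck)^k$ for $k\le n$, and
\begin{equation}\label{res}
\|\A(\beta^{n,\eps},\eps\tW)\|_p\le\big(C\eps\sqrt{p(n+1)}\big)^{n+1}.
\end{equation}
\item[(ii)] Under \textup{(R$_1$)}, we have $\|\gamma^{n,\eps}-\alpha^0\|\le C\eps$, and \eqref{res} holds with $\gamma^{n,\eps}$ in place of $\beta^{n,\eps}$.
\end{enumerate}
\end{prop}

\begin{proof} See Appendix \ref{proofresidual}. \end{proof}

Our first main result compares these approximations with the exact equilibrium.

\begin{thm}\label{expansion}
Assume \textup{(A1)}, \textup{(A2)}, \textup{(M)} and \textup{(R$_n$)}. Let $X^\eps$ be the state of the $\eps$-MFG solution $\alpha^\eps$, and write $\vt^{(k)}=(X^{(k)},\alpha^{(k)})$. For all $\eps>0$ and $4\le p<\infty$,
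\[
\Big\|\alpha^\eps-\alpha^0-\sum_{k=1}^n\eps^k\alpha^{(k)}\Big\|_p+\Big\|X^\eps-X^0-\sum_{k=1}^n\eps^kX^{(k)}\Big\|_p\le\big(C\eps\sqrt{p(n+1)}\big)^{n+1}.
\]
With \textup{(R$_1$)} in place of \textup{(R$_n$)}, the same bound holds for $\|\alpha^\eps-\gamma^{n,\eps}\|_p$, for every $n\ge1$. The constant $C$ depends only on $d,T,K,\lambda,R$.
\end{thm}

\begin{proof}
Since $\A(\alpha^\eps,\eps\tW)=0$, Theorem \ref{linear}(iv) and Proposition \ref{residual} bound the error in the control. The error in the state is its time integral. The last claim holds because $\Lambda\le1/\lambda$.
\end{proof}

The case $n=1$ contains \cite[Theorem 4]{ARY}, in a stronger norm.

\subsection{Approximate Nash equilibria}
Our second main result does not use monotonicity.

\begin{thm}\label{nash}
Assume \textup{(A1)}, \textup{(A2)} and \textup{(R$_1$)}, and let $\alpha^0$ be a stable $0$-MFG solution.
\begin{enumerate}
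\item[(i)] If \textup{(R$_n$)} holds, then $\beta^{n,\eps}\in\Pol_n$ and, for all $\eps>0$,
\[
\Gap(\beta^{n,\eps})\le\big(C(n+1)\eps^2\big)^{n+1}.
\]
In particular, the first order strategy $\beta^{1,\eps}$ is an $O(\eps^4)$-Nash equilibrium.
\item[(ii)] With no further regularity, $\Gap(\gamma^{n,\eps})\le(C(n+1)\eps^2)^{n+1}$ for all $n\ge1$ and $\eps>0$.
\item[(iii)] For all small $\eps>0$ there is $n(\eps)\le C\eps^{-2}$ such that
\[
\Gap(\gamma^{n(\eps),\eps})\le e^{-c/\eps^2},\qquad\|\gamma^{n(\eps),\eps}-\alpha^0\|\le C\eps .
\]
If the costs are analytic, the same holds for $\beta^{n(\eps),\eps}$.
\end{enumerate}
\end{thm}

\begin{proof}
Parts (i) and (ii) follow from \eqref{gapres} and Proposition \ref{residual} with $p=4$.

For (iii), let $C_*$ be a constant that serves in (i), in (ii) and in the bound on $\|\alpha^{(k)}\|^2$. Define $n=n(\eps)$ by $n+1=\lfloor(eC_*\eps^2)^{-1}\rfloor$. For small $\eps$ we have $n\ge1$, and the gap is at most $e^{-(n+1)}\le\exp(-(2eC_*\eps^2)^{-1})$. The distance from $\gamma^{n,\eps}$ to $\alpha^0$ is bounded in Proposition \ref{residual}. In the analytic case, $C_*k\eps^2\le1/e$ for $k\le n$, so
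\[
\|\beta^{n,\eps}-\alpha^0\|\le\sum_{k=1}^n(C_*k\eps^2)^{k/2}\le\eps\sqrt{C_*}\sum_{k\ge1}\sqrt k\,e^{-(k-1)/2}.\qedhere
\]
\end{proof}

\begin{remark}
Under (M) an exact equilibrium exists near $\alpha^0$, and the content of (iii) is that this accuracy is reached by linear problems at the $0$-MFG solution. Without (M) there may be no exact equilibrium near $\alpha^0$, as the next section shows.
\end{remark}

\section{Optimality of the estimates}\label{optimality}

Take $d=T=1$, $\xi=0$, any $\sigma\ge0$, and
\begin{equation}\label{example}
L=\frac{a^2}2\quad(t<1),\qquad g(x,m)=x\,\phi\Big(\int y\,m(dy)\Big),
\end{equation}
where $\phi$ is smooth and all its derivatives of positive order are bounded. Then (A1), (A2) and every (R$_n$) hold, with $R$ possibly depending on $n$. Condition (M) holds if $\phi$ is nondecreasing. Since $|\arctan^{(j)}|\le(j-1)!$, the costs are analytic in cases (ii)--(iv) below. Put
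\[
\ell_n=\liminf_{\eps\to0}\ \eps^{-2n-2}\inf_{\beta\in\Pol_n}\Gap(\beta).
\]

\begin{thm}\label{sharp}
Consider the games \eqref{example}.
\begin{enumerate}
\item[(i)] There is a nondecreasing $\phi$ for which $\ell_n>0$ for every $n\ge1$.
\item[(ii)] For the nondecreasing function $\phi(x)=x-\arctan x$, we have $\ell_n\ge(c(n+1))^{n+1}$ for every even $n\ge2$. The series $\sum_k\eps^k\alpha^{(k)}$ diverges in $\HH$ for every $\eps>0$.
\item[(iii)] For $\phi(x)=-\frac4\pi\arctan x$, the control $\alpha^0\equiv1$ is a stable $0$-MFG solution. For $0<\eps\le1$, every $\beta\in\HH$ with $\|\beta-\alpha^0\|\le1/2$ satisfies $\Gap(\beta)\ge e^{-C/\eps^2}$.
\item[(iv)] For $\phi(x)=-2x$, the control $\alpha^0\equiv0$ is a $0$-MFG solution, and $\M_s$ is invertible for all $s\ne1/2$. Every family with $\|\beta^\eps-\alpha^0\|=O(\eps)$ satisfies $\liminf_{\eps\to0}\eps^{-2}\Gap(\beta^\eps)>0$.
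\end{enumerate}
\end{thm}

\begin{proof} See Appendix \ref{proofsharp}. \end{proof}

By (i) and (ii), no other choice of polynomial strategies improves Theorem \ref{nash}(i) in general, apart from the value of $C$. In particular, $\eps^4$ is the right order for the strategy of \cite{ARY}. By (iii), no construction improves the gap in Theorem \ref{nash}(iii) for all stable solutions, apart from the value of $c$. This example is a smooth variant of the game of Delarue and Foguen Tchuendom \cite{DF}, and we use the Burgers equation as they do. By (iv), a single degenerate time is enough to lose every improvement on the order $\eps^2$ within distance $O(\eps)$ of $\alpha^0$.

\appendix

\section{Proof of Theorem \ref{linear}}\label{prooflinear}

\subsection*{Proof of (i)}
By \eqref{split}, $\M=\cS H\Theta+\mathcal C$, where $\mathcal Cu=\cS[B_tU_t]$. By \eqref{duality}, $\langle\cS H\Theta u,u\rangle\ge\lambda\|u\|^2$. The map $u\mapsto(B_tU_t)_t$ is bounded from $\HH^0$ to $L^\infty(\nu\otimes\mathbb P^0)$. A bounded operator from a Hilbert space to $L^\infty$ of a finite measure is Hilbert--Schmidt as an operator into $L^2$. Hence $\mathcal C$ is compact on $\HH^0$. So $\M_s$ is the sum of a coercive and a compact operator, and being injective, it is invertible.

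Suppose $\Lambda=\infty$. Then there are $u_k\in\HH^0_{r_k}$ with $\|u_k\|=1$ and $\M_{r_k}u_k\to0$. Along a subsequence, $r_k\to s$ and $u_k\to u$ weakly, with $u=0$ on $[0,s)$. By compactness,
\[
\lambda\le\langle\M_{r_k}u_k,u_k\rangle-\langle\mathcal Cu_k,u_k\rangle\longrightarrow-\langle\mathcal Cu,u\rangle .
\]
Thus $u\ne0$, and in particular $s<T$. For $r>s$ and $v\in\HH^0_r$ we have $\langle\M u,v\rangle=\lim_k\langle\M_{r_k}u_k,v\rangle=0$. So $\M_su=0$, which contradicts stability. Under (M), coercivity gives $\Lambda\le1/\lambda$.

\subsection*{Proof of (ii)}
The operators $\Theta$ and $F^1$ and integration in time act only on $(t,\omega^0)$, so they act kernel by kernel. The operator $\E_t$ applies $\Ind_{s_k\le t}\,\E^0[\,\cdot\,|\F^0_t]$ to each kernel. Hence $(\M u)(\bs)=\M_{s_k}u(\bs)$.

In the same way, $\Ind_{[s,T]}\M$ acts on the kernels of $u\in\HH_s$ by $\M_{s\vee s_k}$, and its adjoint acts by $\M_{s\vee s_k}^*$. Both are therefore bounded below by $1/\Lambda$. So $\Ind_{[s,T]}\M$ is invertible on $\HH_s$, and
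\begin{equation}\label{lower}
\|v\|\le\Lambda\|\Ind_{[s,T]}\M v\|,\qquad v\in\HH_s .
\end{equation}
The case $s=0$ is (ii).

\subsection*{Proof of (iii) and (iv)}
We prove both at once. For (iii), let $u=\M^{-1}h$ and $f=F^1\Theta u$. For (iv), let $u=\alpha'-\alpha$ and $h=\A(\alpha',\zeta)-\A(\alpha,\zeta)$, and let $f$ be the difference of the two gradients $\nabla L$ in these residuals. In both cases $h=\cS f$, and we may assume $\|h\|_p<\infty$. Moreover $f=f'+f''$, with
\begin{equation}\label{fsplit}
|f'_t|\le K(|U_t|+|u_t|),\qquad f'_t\cdot(U_t,u_t)\ge\lambda|u_t|^2,\qquad|f''_t|\le K|U_t|_2 .
\end{equation}
For (iii) this is \eqref{split}. For (iv), change first $\theta$ and then the measure, and use (A1) and (A2). Define
\[
I_s=\E_s\int_s^T|u_t|^2dt,\qquad\bar I_s=\E^0I_s=\tE_s\int_s^T|u_t|_2^2\,dt,\qquad\Gamma=\sup_{s\le T}\big(\tE_s[(h^*)^2]\big)^{1/2}.
\]
The variable $\Gamma$ depends only on $\tw$, and $\Gamma\ge h^*$. We claim that
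\begin{equation}\label{pathwise}
u^*\le C\Gamma\quad\text{a.s.}
\end{equation}
This suffices, because Doob's inequality in $L^{p/2}$ gives $\|\Gamma\|_{L^p}\le\sqrt2\|h\|_p$ for $4\le p\le\infty$. Below we use repeatedly that, for $t\ge s$,
\[
|U_t-U_s|\le\int_s^T|u_r|\,dr,\qquad|U_t|_2\le|U_s|_2+\int_s^T|u_r|_2\,dr .
\]

\emph{Step 1: a pointwise bound.} By \eqref{fsplit}, $\lambda|u_t|^2\le|(f'_t)^a||u_t|+K(|U_t|+|u_t|)|U_t|$. Hence $|u_t|\le C(|f^a_t|+|U_t|+|U_t|_2)$. Since $f^a_t=h_t-\E_t\int_{[t,T]}f^x\,d\nu$, another use of \eqref{fsplit} gives, for a.e.\ $(t,\omega)$,
\begin{equation}\label{point}
|u_t|\le C\big(\Gamma+|U_t|+|U_t|_2+I_t^{1/2}+\bar I_t^{1/2}\big).
\end{equation}

\emph{Step 2: the population.} We show that, for each $s<T$,
\begin{equation}\label{pop}
\bar I_s\le C\big(\Gamma^2+|U_s|_2^2\big)\quad\text{a.s.}
\end{equation}
In case (iii), take $E\in\tF_s$ and $v=\Ind_E\Ind_{[s,T]}u\in\HH_s$. On $[s,T)$ we have $\M v=\Ind_E\big(h-\cS F^1(U_s,0)\big)$, where $(U_s,0)$ is viewed as a constant process on $[s,T]$. By \eqref{lower} and \eqref{split},
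\[
\tE[\Ind_E\bar I_s]=\|v\|^2\le C\,\tE\big[\Ind_E\big((h^*)^2+|U_s|_2^2\big)\big].
\]
As $E$ is arbitrary, $\bar I_s\le C(\tE_s[(h^*)^2]+|U_s|_2^2)$, which gives \eqref{pop}.

In case (iv), (M) gives $\E^0[f_t\cdot(U_t,u_t)]\ge\lambda|u_t|_2^2$. Applying $\E^0$ to \eqref{duality}, we obtain
\[
\lambda\bar I_s\le C\Gamma\bar I_s^{1/2}+C|U_s|_2\big(|U_s|_2+\bar I_s^{1/2}\big),
\]
and \eqref{pop} follows from Young's inequality.

Now take the norm $|\cdot|_2$ in \eqref{point}, noting that $|I_t^{1/2}|_2=\bar I_t^{1/2}$. With \eqref{pop} this gives $|u_t|_2\le C(\Gamma+|U_t|_2)$ for a.e.\ $(t,\tw)$. Gronwall's lemma, with $\tw$ fixed, and then \eqref{pop} yield
\begin{equation}\label{pop2}
|U_s|_2+\bar I_s^{1/2}\le C\Gamma\quad\text{a.s., for each }s<T .
\end{equation}

\emph{Step 3: a single player.} By \eqref{fsplit} and \eqref{duality},
\begin{align*}
\lambda I_s&\le\E_s\int_s^Th_t\cdot u_t\,dt+\E_s\int_{[s,T]}\big(f'_t\cdot(U_s,0)-f''_t\cdot(U_t-U_s,u_t)\big)\,\nu(dt)\\
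&\le C\Gamma I_s^{1/2}+C|U_s|\big(|U_s|+I_s^{1/2}\big)+C\big(|U_s|_2+\bar I_s^{1/2}\big)I_s^{1/2}.
\end{align*}
By \eqref{pop2} and Young's inequality, $I_s\le C(\Gamma^2+|U_s|^2)$. So \eqref{point} becomes $|u_t|\le C(\Gamma+|U_t|)$ for a.e.\ $(t,\omega)$. Gronwall's lemma, with $\omega$ fixed, proves \eqref{pathwise}. \qed

\section{Proof of Proposition \ref{residual}}\label{proofresidual}

We use the Gaussian bound $\|\tW\|_q\le C\sqrt q$, valid for $4\le q<\infty$.

\subsection*{Proof of (i)}
\emph{Step 1: size of the coefficients.} Let $k\le n$ and $q\ge4k$. By Theorem \ref{linear}(iii), \eqref{Sbound}, \eqref{taylor} and H\"older's inequality, there is a constant $C_0$ such that $\|\vt^{(1)}\|_q\le C_0\sqrt q$ and, for $k\ge2$,
\[
\|\vt^{(k)}\|_{q/k}\le C_0\sum_{j=2}^kR^j\sum_{k_1+\dots+k_j=k}\ \prod_{l=1}^j\|\vt^{(k_l)}\|_{q/k_l}.
\]
By induction, $\|\vt^{(k)}\|_{q/k}\le b_kq^{k/2}$, where $b(z)=\sum_{k\ge1}b_kz^k$ is the formal solution of
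\[
b=C_0z+C_0\frac{R^2b^2}{1-Rb}.
\]
By the implicit function theorem, $b$ is analytic near $0$. Hence there is $C_1$, depending only on $C_0$ and $R$, such that
\begin{equation}\label{coef}
\|\vt^{(k)}\|_{q/k}\le(C_1\sqrt q)^k,\qquad q\ge4k .
\end{equation}
The choice $q=4k$ gives $\|\alpha^{(k)}\|^2\le(Ck)^k$.

\emph{Step 2: the residual.} Take $q=p(n+1)$ and $Z=\max_{k\le n}((\vt^{(k)})^*)^{1/k}$. By \eqref{coef}, $\tE Z^q\le n(C_1\sqrt q)^q$, so
\begin{equation}\label{Z}
\|Z\|_{L^q}\le2C_1\sqrt q .
\end{equation}
Let $\vt=\sum_{k=1}^n\eps^k\vt^{(k)}$, and expand in powers of $\eps$:
\[
\sum_{j=1}^nF^j[\vt,\dots,\vt]=\sum_{k\ge1}\eps^kG_k .
\]
Equations \eqref{first} and \eqref{recursion} say that $\cS G_k=0$ for $k\le n$. By \eqref{AF},
\[
\A(\beta^{n,\eps},\eps\tW)=\cS r,\qquad r=F(\vt)-\sum_{k=1}^n\eps^kG_k .
\]
By \eqref{taylor}, $G_k^*\le Z^k\sum_{j=1}^k\binom{k-1}{j-1}R^j\le((1+R)Z)^k$. Put $y=2(1+R)\eps Z$. Then both $\eps^kG_k^*$ and $\eps^k(\vt^{(k)})^*$ are at most $(y/2)^k$.

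Where $y\le1$, we have $\vt^*\le2\eps Z$, so $R\vt^*\le y$. Then \eqref{taylor} gives
\[
r^*\le y^{n+1}+\sum_{k>n}(y/2)^k\le2y^{n+1}.
\]
Where $y>1$, we use instead the bound $F(\vt)^*\le2K\vt^*$ from (A1):
\[
r^*\le(2K+1)\sum_{k=1}^n(y/2)^k\le(2K+1)y^{n+1}.
\]
Thus $\|r\|_p\le C\|y\|_{L^q}^{n+1}$. Now \eqref{res} follows from \eqref{Z} and \eqref{Sbound}.

\emph{Step 3: the degree.} For a Cameron--Martin path $w$, put $\Delta_wu=u(\tw+w)-u(\tw)$. Such shifts preserve null sets. A square integrable $u$ has no kernel of order greater than $k$ if and only if $\Delta_w^{k+1}u=0$ for all $w$. Indeed, $\Delta_w$ maps an iterated integral to a sum of iterated integrals of lower order. Conversely, the Cameron--Martin formula gives
\[
\tE\,u(\cdot+zw)=\sum_{j\ge0}z^j\int u(s_1,\dots,s_j)\,\dot w_{s_1}\cdots\dot w_{s_j}\,d\bs .
\]
If all differences of order $k+1$ vanish, this entire function of $z$ is a polynomial of degree at most $k$. The products $\dot w_{s_1}\cdots\dot w_{s_j}$ span a dense subspace of $L^2$ of the simplex, so the kernels of order $j>k$ vanish.

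We now argue by induction on $k$. By the discrete Leibniz rule, $\Delta_w^{k+1}F^j[\vt^{(k_1)},\dots,\vt^{(k_j)}]$ is a sum of terms in which $k+1$ differences are distributed among shifts of the arguments. If $k_1+\dots+k_j=k$, then in each term some $\vt^{(k_l)}$ receives more than $k_l$ differences, and the term vanishes. The operators $\cS$, $\M^{-1}$ and $\Theta$ act kernel by kernel. By \eqref{first} and \eqref{recursion}, $\vt^{(k)}$ therefore has degree at most $k$, and $\alpha^{(k)}\in\Pol_k$.

\subsection*{Proof of (ii)}
We have $Q(0)=0$, and (R$_1$) gives
\begin{equation}\label{Q}
|Q_t(\vt)-Q_t(\vt')|_\infty\le R^2\big(|\vt|_\infty+|\vt'|_\infty\big)|\vt-\vt'|_\infty .
\end{equation}
By \eqref{newton}, \eqref{Sbound} and Theorem \ref{linear}(iii), there is a constant $C_2$, independent of $\rho$, such that
\[
\|\psi^k\|_q\le C_2\big(\|\zeta^\eps\|_q+\|\psi^{k-1}\|_\infty\|\psi^{k-1}\|_q\big),\qquad4\le q\le\infty .
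\]
Fix $\rho=1/(4C_2^2)$. We claim that $\|\psi^k\|_q\le2C_2\|\zeta^\eps\|_q$ for all $k$ and all $q\in[4,\infty]$. If this holds for $k-1$, then $C_2\|\psi^{k-1}\|_\infty\le2C_2^2\rho=1/2$, so it holds for $k$. For finite $q$ we obtain $\|\psi^k\|_q\le C\eps\sqrt q$. In particular, $\|v^n\|\le C\eps$.

Take $q=p(n+1)$, and put $D^k=Q(\psi^k)-Q(\psi^{k-1})$. By \eqref{Q} and H\"older's inequality, for $1\le k\le n$,
\[
\|D^k\|_{q/(k+1)}\le C\eps\sqrt q\,\|\psi^k-\psi^{k-1}\|_{q/k}.
\]
Since $\psi^{k+1}-\psi^k=-\Theta\M^{-1}\cS D^k$, induction gives $\|D^n\|_p\le(C\eps\sqrt q)^{n+1}$. By \eqref{AF} and \eqref{newton}, $\A(\gamma^{n,\eps},\zeta^\eps)=\cS D^n$, so this residual satisfies a bound of the same form.

It remains to restore the full noise. We have
\[
(\eps\tW-\zeta^\eps)^*\le2\eps\tW^*\,\Ind_{\eps\tW^*\ge\rho}\le2\rho^{-n}(\eps\tW^*)^{n+1}.
\]
By (A1) and \eqref{Sbound},
\[
\|\A(\gamma^{n,\eps},\eps\tW)-\A(\gamma^{n,\eps},\zeta^\eps)\|_p\le C\rho^{-n}\|\eps\tW\|_q^{n+1}\le(C\eps\sqrt q)^{n+1}.
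\]
Adding the two bounds completes the proof. \qed

\section{Proof of Theorem \ref{sharp}}\label{proofsharp}

For the games \eqref{example},
\begin{equation}\label{Aex}
\A(\beta,\eps\tW)_t=\beta_t+\tE_t\,\phi(\bar X_1),\qquad\bar X_t=\int_0^t\E^0\beta_r\,dr+\eps\tW_t .
\end{equation}

\subsection*{Proof of (i) and (ii)}
Let $\phi$ be nondecreasing with $\phi(0)=0$, so that (M) holds and $\alpha^0=0$. Let $\Pi_k$ be the orthogonal projection onto the chaos of order $k$. For $\beta\in\Pol_n$, \eqref{gapdist} gives $\Gap(\beta)\ge c\|\Pi_{n+1}\alpha^\eps\|^2$. Theorem \ref{expansion} at order $n+1$ and Proposition \ref{residual}(i) give $\Pi_{n+1}\alpha^\eps=\eps^{n+1}\Pi_{n+1}\alpha^{(n+1)}+O(\eps^{n+2})$. Hence
\begin{equation}\label{ell}
\ell_n\ge c\|\Pi_{n+1}\alpha^{(n+1)}\|^2 .
\end{equation}

Put $\phi_j=\phi^{(j)}(0)/j!$ and $x_k=\E^0X^{(k)}_1$. Equations \eqref{first} and \eqref{recursion} become
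\[
\alpha^{(k)}_t=-\tE_ty_k,\qquad y_k=\sum_{j=1}^k\phi_j\sum_{k_1+\dots+k_j=k}x_{k_1}\cdots x_{k_j},\qquad x_k=\Ind_{k=1}\tW_1-\int_0^1\tE_ty_k\,dt .
\]
Let $\hat x_k$ and $\hat y_k$ be the kernels of order $k$ of $x_k$ and $y_k$. By It\^o's product formula, the kernel of order $k$ of $x_{k_1}\cdots x_{k_j}$ is the shuffle product $\hat x_{k_1}\star\dots\star\hat x_{k_j}$. This is the sum of the products of the kernels over all ways of distributing $s_1,\dots,s_k$ among the factors. We obtain $\hat x_1(s)=(1+\phi_1(1-s))^{-1}$ and, for $k\ge2$,
\begin{equation}\label{top}
\hat x_k=-(1-s_k)\hat y_k,\qquad\big(1+\phi_1(1-s_k)\big)\hat y_k=\sum_{j=2}^k\phi_j\sum_{k_1+\dots+k_j=k}\hat x_{k_1}\star\dots\star\hat x_{k_j}.
\end{equation}
Also,
\begin{equation}\label{topnorm}
\|\Pi_k\alpha^{(k)}\|^2=\int_{0<s_1<\dots<s_k<t<1}\hat y_k(\bs)^2\,d\bs\,dt .
\end{equation}
If $\phi_j\le0$ for all $j\ge2$, induction in \eqref{top} shows that every $\hat x_k$ is nonnegative. All the terms in the sum in \eqref{top} then have the same sign.

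For (i), take $\phi(x)=\kappa x-\chi(x)x^2$, where $\chi\in C_c^\infty(\R)$ equals $1$ near $0$ and $\kappa$ is so large that $\phi'\ge0$. Then $\phi_2=-1$ and $\phi_j=0$ for $j\ge3$. By induction, $\hat x_k>0$ and $\hat y_k<0$ a.e.\ for all $k\ge2$. So \eqref{ell} and \eqref{topnorm} give $\ell_n>0$.

For (ii), we have $\phi_j=i^{j-1}\tilde\phi_j$, where $i^2=-1$, $\tilde\phi_j=-1/j$ for odd $j\ge3$, and $\tilde\phi_j=0$ otherwise. By induction in \eqref{top}, the kernels for $(\phi_j)$ are $i^{k-1}$ times those for $(\tilde\phi_j)$. For the latter all terms have the same sign. Keep only the term $j=k$, and use $\hat x_1=1$. For odd $k\ge3$ this gives $|\hat y_k|\ge k!/k$, so
\[
\|\alpha^{(k)}\|^2\ge\|\Pi_k\alpha^{(k)}\|^2\ge\frac{((k-1)!)^2}{(k+1)!}\ge(ck)^k .
\]
With \eqref{ell}, this proves the bound on $\ell_n$. It also shows that $\eps^k\|\alpha^{(k)}\|$ is unbounded for every $\eps>0$.

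\subsection*{Proof of (iii)}
Since $\phi(1)=-1$, \eqref{Aex} shows that $\alpha^0\equiv1$ is a $0$-MFG solution. On $[s,1)$ we have $\M_su=u-\frac2\pi\E\int_s^1u_r\,dr$. This operator is injective because $2/\pi<1$, so $\alpha^0$ is stable.

Let $\Phi$ be a primitive of $\phi$; it is even and has linear growth. By the Cole--Hopf transformation, the smooth function
\[
\U(t,x)=-\eps^2\partial_x\log\tE\exp\big(-\eps^{-2}\Phi(x+\eps\tW_{1-t})\big)
\]
solves $\partial_t\U-\U\partial_x\U+\frac{\eps^2}2\partial^2_{xx}\U=0$ with $\U(1,\cdot)=\phi$. It is odd in $x$, so $\U(0,0)=0$. Let $\langle\cdot\rangle$ denote the average under the law of $x+\eps\tW_{1-t}$ reweighted by $e^{-\Phi/\eps^2}$. Then
\[
\U=\langle\phi\rangle,\qquad\partial_x\U=\langle\phi'\rangle-\eps^{-2}\big(\langle\phi^2\rangle-\langle\phi\rangle^2\big).
\]
As $|\phi|\le2$ and $|\phi'|\le2$, we get $|\partial_x\U|\le\kappa:=6/\eps^2$ for $\eps\le1$.

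Given $\beta$, put $Y_t=\tE_t\phi(\bar X_1)$ and $h=\E^0\A(\beta,\eps\tW)$. By \eqref{Aex}, $d\bar X_t=(h_t-Y_t)\,dt+\eps\,d\tW_t$. By It\^o's formula, the bounded process $D_t=Y_t-\U(t,\bar X_t)$ satisfies
\[
D_t=\tE_t\int_t^1\partial_x\U(r,\bar X_r)\,(h_r-D_r)\,dr .
\]
Thus $\tE|D_t|\le\kappa\|h\|+\kappa\int_t^1\tE|D_r|\,dr$, and Gronwall's lemma gives $|Y_0|=|D_0|\le\kappa e^\kappa\|h\|$. If $\|\beta-\alpha^0\|\le1/2$, then
\[
\frac12\le\E\int_0^1\beta_t\,dt=\E\int_0^1h_t\,dt-Y_0\le(1+\kappa e^\kappa)\|\A(\beta,\eps\tW)\| .
\]
The claim now follows from \eqref{gapres}.

\subsection*{Proof of (iv)}
Here $\M_su=u-2\E\int_s^1u_r\,dr$ on $[s,1)$, which is invertible unless $s=1/2$. By \eqref{Aex}, $\A(\beta,\eps\tW)=\M\beta-2\eps\tW$.

Suppose that $\beta^\eps/\eps$ is bounded in $\HH$ and that $\eps^{-2}\Gap(\beta^\eps)\to0$ along a sequence $\eps\to0$. By \eqref{gapres}, a weak limit point $u\in\HH$ of $\beta^\eps/\eps$ along this sequence satisfies $\M u=2\tW$. The identity $(\M u)(\bs)=\M_{s_k}u(\bs)$ from Appendix \ref{prooflinear} does not use stability. It shows that the kernel of order one of $u$ solves $\M_su(s)=2\,\Ind_{[s,1]}$ for a.e.\ $s$. Hence $u_t(s)=2/(2s-1)$ for $t>s$, and
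\[
\|u\|^2\ge\int_0^1\frac{4(1-s)}{(2s-1)^2}\,ds=\infty,
\]
a contradiction. \qed

\end{document}
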